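# Identification of Causal Direction in Post-Nonlinear Location-Scale Models under Arbitrary Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding which of two variables is the cause is hardest when hidden variables act on both. Existing guarantees for such a pair need linear mechanisms or a parametric law for the confounding. We study the model $X=h_1(\xi)$, $Y=h_2(f(\xi)+s(\xi)\eta)$, which combines the additive, post-nonlinear and location-scale mechanisms. All four functions are unknown. The disturbances $\xi$ and $\eta$ may be coupled by any number of latent variables, with an unknown joint law and unknown nonlinear effects. Apart from tail conditions and a positive lower bound on $s$, we assume only that each disturbance contains some independent Gaussian noise, however little. We prove that, for almost all noise levels, linearity is the only obstruction to identification: a model in the reverse direction exists if and only if the true model can be written with $f$ affine and $s$ constant. The result extends to the causal order of many variables, and the direction of a pair can be learned consistently from ranks.

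## 1 Introduction

Conditional independence tests cannot orient the edge between two dependent variables. Functional causal models can, because they restrict how cause and noise combine. The standard nonlinear classes are the additive noise model [6], the post-nonlinear model [7] and the location-scale noise model [8]. Their identifiability theorems assume that the noise of the effect is independent of the cause. A single hidden common cause violates this assumption.

With latent confounders, the theory is well developed for linear models with independent non-Gaussian sources [2, 3, 5]. Schkoda, Robeva and Drton [4] and Chen et al. [1] read the direction from the ranks of cumulant matrices, for any finite number of confounders. Chen et al. leave open how to relax linearity and non-Gaussianity.

Much less is known about nonlinear mechanisms; see [13] for a recent survey. Ashman et al. [9] exclude pairs that have both a direct edge and a confounder. Pham, Maeda and Shimizu [10] orient some such pairs in additive models by using further observed variables. Burauel, Eberhardt and Besserve [12] identify piecewise affine effects under a finite discrete confounder, given the direction. The closest result is that of Li, Shen and Pan [11], who treat additive models with jointly Gaussian errors under a sublinear growth condition. We know of no theorem that orients a post-nonlinear or location-scale pair under confounding of unknown distribution.

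We prove such a theorem for a model that contains all three nonlinear mechanisms. The main difficulty is that a competing model may re-express both variables on new scales and choose new confounders. We show that the confounding itself removes this freedom, because it leaves a pattern in the conditional cumulants that determines the scale of the cause. This paper makes three contributions:

1. For almost all noise levels, we characterize exactly when the direction is identifiable (Theorem 4.7).
2. We extend the result to the ancestor relations among any number of variables (Theorem 4.9).
3. We give a consistent rank-based rule (Corollary 4.10), and examples showing that three restrictions in the theorem cannot be dropped (Section 5).

The proofs draw on the factorization theory of entire functions, in particular the study of common right factors [14]. Proposition 4.6 is similar in spirit to Noda's theorem that, for transcendental entire $F$, the function $F(z)+az$ is indecomposable for all but countably many $a$ [15].

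## 2 Preliminaries

### 2.1 Latent-Variable Post-Nonlinear Location-Scale Model

A *forward model*, $X\to Y$, is given by

$$
\begin{aligned}
\xi&=U+\sigma_xZ_x, & X&=h_1(\xi),\\
\eta&=V+\sigma_yZ_y, & Y&=h_2(W),\qquad W=f(\xi)+s(\xi)\eta .
\end{aligned}\tag{1}
$$

Here $\sigma_x,\sigma_y>0$, and $Z_x,Z_y$ are independent standard normal variables, independent of $(U,V)$. The functions $f,s$ are continuous, with $\inf s>0$. The functions $h_1,h_2$ are continuous and strictly increasing. Decreasing ones reduce to this case by a change of sign.

The joint law of $(U,V)$ is arbitrary. One may think of $U=u(\mathbf L,E_x)$ and $V=v(\mathbf L,E_y)$, where $\mathbf L$ is a finite or infinite collection of possibly dependent confounders and $E_x,E_y$ are additional noises. In particular, $\xi$ and $\eta$ need not be Gaussian.

A *backward model* is Eq. (1) with $X$ and $Y$ exchanged and every ingredient chosen afresh. A *model with no edge* has $f=0$ and $s=1$, so it is both forward and backward. The direction is *identifiable* if no backward model produces the law of $(X,Y)$.

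We impose the following condition on the true model only.

**Assumption 1.** $\mathbb E e^{c|V|}<\infty$ for some $c>0$, and $W$ has finite moments of all orders.

It holds, for example, if $U,V$ have exponential moments and $f,s$ grow at most polynomially.

### 2.2 Private Noise and Conditional Cumulants

**Definition 2.1 (Private noise).** A real variable $T$ has *private noise relative to* $R$ if $(T,R)$ has the law of $(T_0+\sigma Z,R_0)$, where $\sigma>0$ and $Z$ is standard normal and independent of $(T_0,R_0)$. If $R$ is omitted, we say that $T$ has a *Gaussian component*.

In Eq. (1), $W$ has private noise relative to $X$. Indeed, given $(\xi,V)$, the term $s(\xi)\sigma_yZ_y$ is Gaussian with variance at least $(\inf s)^2\sigma_y^2$, so a Gaussian of that fixed variance can be split off.

Apply this remark to a backward model that writes $X=h'(W')$. Both $h_1$ and $h'$ map $\mathbb R$ onto the interior of the support of $X$. Taking $\varphi=h'^{-1}\circ h_1$, we see that the existence of a backward model implies

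$$
\varphi(\xi)\text{ has private noise relative to }W\text{, for some increasing bijection }\varphi\text{ of }\mathbb R. \tag{2}
$$

Let $g_v(x)=(2\pi v)^{-1/2}e^{-x^2/2v}$. In the setting of Definition 2.1, if $R$ is real and has all moments, then

$$
\mathbb E[R^n\mid T=x]=\frac{\mathbb E[R_0^n\,g_{\sigma^2}(x-T_0)]}{\mathbb E[g_{\sigma^2}(x-T_0)]}. \tag{3}
$$

The numerator and denominator are entire in $x$. Hence the conditional cumulants of $R$ are real analytic and extend to meromorphic functions on $\mathbb C$.

## 3 Intuition: Confounding Fixes the Scale of the Cause

By Eq. (2), it suffices to show that the cause has no private noise on any scale. On its own scale this is plausible. A nonlinear mechanism carries the noise of $\xi$ along curves in the $(\xi,W)$-plane, whereas private noise moves points horizontally. A change of scale $\varphi$, however, might straighten the curves.

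Let $\kappa_n(x)$ be the $n$-th cumulant of $\eta$ given $\xi=x$. For $n\ge2$, the corresponding cumulant of $W$ is $s(x)^n\kappa_n(x)$. The squared conditional skewness $\kappa_3^2/\kappa_2^3$ therefore involves neither $f$ nor $s$. For example, if $U=V$ is a fair sign, it equals

$$
\frac{4T^2(1-T^2)^2}{(1-T^2+\sigma_y^2)^3},\qquad T=\tanh(x/\sigma_x^2).
$$

If Eq. (2) holds, then Eq. (3) makes this quantity meromorphic both as a function of $x$ and as a function of $\varphi(x)$. The same holds for the other standardized cumulants and for the distribution function of $\xi$. When these functions jointly separate generic complex points, $\varphi^{-1}$ must be entire, and a growth bound makes it affine.

It remains to show that they do separate points. Increasing $\sigma_x^2$ runs the heat equation, and we show that a failure of separation cannot persist along this flow.

## 4 Proposed Method

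We first define the cumulant matrix. We then treat confounding that can be absorbed into the mechanism, general confounding, and more than two variables. All proofs are in the Appendix.

### 4.1 Standardized Cumulant Matrix

**Definition 4.1 (Cumulant matrix and rigidity).** For $m,n\ge2$ with $m+n$ even, put

$$
J_{mn}=\kappa_m\kappa_n\big/\kappa_2^{(m+n)/2}.
$$

Let $F$ be the distribution function of $\xi$, extended to an entire function. A *symmetry* is a holomorphic function $\tau$ on a disc in $\mathbb C$, other than the identity, such that $F\circ\tau=F$ and $J_{mn}\circ\tau=J_{mn}$ for all such $m,n$. The pair $(\xi,\eta)$ is *rigid* if it has no symmetry.

**Definition 4.2 (Removable confounding and linearizable models).** The confounding is *removable* if $V-\mu\xi$ is independent of $\xi$ for some $\mu\in\mathbb R$. In that case

$$
W=\tilde f(\xi)+s(\xi)N,\qquad \tilde f(x)=f(x)+\mu x\,s(x),
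$$

where $N=\eta-\mu\xi$ is independent of $\xi$. The model is *linearizable* if $s$ is constant and one of the following holds:

- $f$ is affine;
- the confounding is removable, and $\tilde f$ is either constant or is strictly monotone with $\tilde f(\xi)$ having a Gaussian component.

Confounding is removable if $U$ and $V$ are independent or jointly Gaussian. In the strictly monotone case above, the model becomes linear when the cause is measured on the scale $\tilde f(\xi)$.

### 4.2 Causal Discovery with Removable Confounding

We begin with the case in which the scale of the cause is fixed.

**Proposition 4.3.** Let $\xi,\eta,W$ be as in Eq. (1), with $\mathbb Ee^{c|V|}<\infty$ for some $c>0$. If $\xi$ has private noise relative to $W$, then $s$ is constant and $f$ is affine.

**Theorem 4.4.** Suppose that Eq. (1) and Assumption 1 hold and that the confounding is removable. The following are equivalent:

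- (a) a backward model produces the law of $(X,Y)$;
- (b) Eq. (2) holds;
- (c) the model is linearizable;
- (d) a model with no edge produces the law of $(X,Y)$.

The backward model in (a) may use arbitrary confounders, even when the true model has none.

### 4.3 Causal Discovery with Arbitrary Latent Variables

**Proposition 4.5.** Suppose that Eq. (1) and Assumption 1 hold and that $(\xi,\eta)$ is rigid. Then every $\varphi$ satisfying Eq. (2) is affine.

Call a set of pairs $(\sigma_x,\sigma_y)$ *thin* if, for all but countably many $\sigma_x$, it contains only countably many pairs with that first coordinate.

**Proposition 4.6.** Fix a law of $(U,V)$ with $\mathbb Ee^{c|V|}<\infty$ for some $c>0$. The set $\mathcal E$ of noise levels at which the confounding is not removable and $(\xi,\eta)$ is not rigid is thin.

These propositions lead to our main result.

**Theorem 4.7.** Fix a law of $(U,V)$ with $\mathbb Ee^{c|V|}<\infty$ for some $c>0$, and let $(\sigma_x,\sigma_y)$ lie outside the thin set $\mathcal E$. Then statements (a)–(d) of Theorem 4.4 are equivalent for all $f,s,h_1,h_2$ satisfying Assumption 1. In particular, if the confounding is not removable, then

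$$
\text{the direction is identifiable}\iff f\text{ is not affine or }s\text{ is not constant}.
$$

The set $\mathcal E$ has Lebesgue measure zero (Appendix A.6) and depends only on the law of $(U,V)$. No genericity is required of that law, of the four functions, or of the competing model. The equivalence of (a) and (d) says that whenever an edge is needed to explain the data, its direction is determined.

Theorem 4.7 complements the linear theory. A linear edge can always be absorbed into unrestricted confounders, so orienting it requires further assumptions, such as the independent non-Gaussian sources of [1–5].

For mechanisms that are not analytic, no noise level is exceptional.

**Corollary 4.8.** Under Eq. (1) and Assumption 1, if $f$ or $s$ is not real analytic, then the direction is identifiable for every $\sigma_x,\sigma_y>0$.

### 4.4 Causal Discovery among Many Variables

Let $G$ be a directed acyclic graph on $\{1,\dots,d\}$, and consider

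$$
\xi_j=f_j(\xi_{\mathrm{pa}(j)})+s_j(\xi_{\mathrm{pa}(j)})N_j,\qquad N_j=U_j+\sigma_jZ_j,\qquad X_j=h_j(\xi_j). \tag{4}
$$

The functions and Gaussian noises are as in Eq. (1). The vector $\mathbf U=(U_1,\dots,U_d)$ has an arbitrary law, so every pair may be confounded.

An edge $j\to l$ is *covering* if there is no other directed path from $j$ to $l$. For such an edge, let $S$ consist of the proper ancestors of $l$ other than $j$. The set $S$ contains the parents of all its members, so $\xi_S$ and $N_S$ determine each other continuously. Given $N_S=\mathbf n$, the pair $(X_j,X_l)$ follows Eq. (1) with $(\xi,\eta)=(N_j,N_l)$, and with the law of $\mathbf U$ reweighted by

$$
\prod_{k\in S}g_{\sigma_k^2}(n_k-U_k). \tag{5}
$$

Call the edge *nonlinear* if this conditional model is not linearizable for some rational vector $\mathbf n$. For example, this holds whenever $s_l$ depends on $\xi_j$.

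**Theorem 4.9.** Fix a law of $\mathbf U$ with an exponential moment. For all $(\sigma_1,\dots,\sigma_d)$ outside a Lebesgue null set that depends only on this law, the following holds. Suppose that all $f_j,s_j$ grow at most polynomially and that every covering edge of $G$ is nonlinear. Then every ancestor relation of $G$ holds in the graph of every model of the form (4) with the same observed law.

Thus the ancestor relation of $G$ is identified as the unique smallest one compatible with the data.

### 4.5 Learning Algorithm

The copula of $(X,Y)$ does not depend on $h_1,h_2$. For an integer $M\ge2$, let $\mathcal F_M$ be the set of copulas of forward models satisfying

$$
\mathbb Ee^{(|U|+|V|)/M}\le M,\qquad \sigma_x,\sigma_y\in[1/M,M],\qquad s\ge 1/M,\qquad |f(0)|,\ s(0)\le M,
$$

$$
|f(x)-f(x')|+|s(x)-s(x')|\le M(1+|x|+|x'|)^M|x-x'|.
$$

Let $\mathcal B_M$ be the corresponding set for backward models. The following rule uses the compact-exhaustion idea of Dembo and Peres [17].

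**Algorithm 1.**

1. Compute the empirical copula $C_n$ from the ranks of $n$ independent observations.
2. For $M=2,\dots,n$, compute the uniform distances $d_f$ and $d_b$ from $C_n$ to $\mathcal F_M$ and $\mathcal B_M$. Stop at the first $M$ with $\min(d_f,d_b)\le n^{-1/3}$.
3. Output $X\to Y$ if $d_f<d_b$, and $Y\to X$ if $d_b<d_f$. Abstain if there is a tie or no such $M$.

**Corollary 4.10.** Suppose that the true copula lies in some $\mathcal F_M$ and that the direction is identifiable. There are constants $K,c>0$ such that, for all large $n$, Algorithm 1 outputs $X\to Y$ with probability at least $1-Ke^{-cn^{1/3}}$.

The rule needs no knowledge of the confounders or of $M$. How large $n$ must be depends on the distribution, and we make no claim of computational efficiency.

## 5 Examples

The following three examples mark the limits of Theorem 4.7.

**Exceptional noise levels exist.** Let $F,H$ be distribution functions of variables with Gaussian components. Give $(\xi,\eta)$ the density

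$$
2F'(x)H'(y)\big[F(x)H(y)+(1-F(x))(1-H(y))\big].
$$

Its margins are $F$ and $H$. Each of $F'$, $F$ and $1-F$ is an integral of translates of some $g_v$ against a positive measure, and

$$
g_v(x-u)g_v(x-u')=g_{2v}(u-u')\,g_{v/2}\big(x-\tfrac{u+u'}2\big).
$$

The same applies to $H$. Hence $(\xi,\eta)$ has the form required in Eq. (1).

Take $H=\Phi$, the standard normal distribution function, and let $F$ come from a mixture of two distinct Gaussians. Put $f=\Phi^{-1}\circ F$ and $s=1$. Then $f$ is not affine. The confounding is not removable, because $\mathbb E[\eta\mid\xi]$ is bounded and nonconstant. Yet $(f(\xi),\eta)$ has the displayed density with both margins equal to $\Phi$. So $(f(\xi),W)$ follows a linear model, and a backward model exists.

**The Gaussian component cannot be replaced by arbitrary noise.** Replace $Z_x,Z_y$ by Laplace variables, and give $(U,V)$ a density proportional to $\exp(-\sqrt{1+u^2+v^2})$. Every partial derivative of the density $q$ of $(\xi,\eta)$ is bounded in absolute value by a multiple of $q$.

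Let $s=1$, and let $f$ be smooth with $f',f''$ bounded. The density $p(x,y)=q(x,y-f(x))$ of $(\xi,W)$ then satisfies

$$
(1-\delta^2\partial_x^2)(1-\delta^2\partial_y^2)p\ge0
$$

for small $\delta>0$. Convolving this nonnegative function with two independent Laplace noises of scale $\delta$ recovers $p$. Thus a model with no edge fits at every noise level.

**The lower bound on the scale function is needed.** The density proportional to $\exp(-(x^2+y^2+x^2y^2)/2)$ satisfies $Y=N/\sqrt{1+X^2}$, with $N$ standard normal and independent of $X$. By symmetry, it also satisfies the reverse equation. This is a known unidentifiable location-scale model [8, 18], and its scale functions have infimum zero.

## 6 Conclusion

For post-nonlinear location-scale models with a Gaussian noise component, we have shown that at almost all noise levels latent confounders can hide the causal direction only if the model is linearizable. Their number and dependence are unrestricted, and their effects are subject only to a tail condition. The results concern identifiability and consistency. Efficient estimators, sharp sample sizes, and confounders that modify the mechanism beyond the form of Eq. (1) remain open.

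## Appendix: Proofs

### A.1 Classical tools

We use the following facts.

- **(T1) Phragmén–Lindelöf.** A nonconstant entire function that is bounded on $\mathbb R$ has order at least 1.
- **(T2) Pólya** [19, Ch. 2]. Let $F,\psi$ be nonconstant and entire. If $F$ has positive order and $F\circ\psi$ has finite order, then $\psi$ is a polynomial. In that case $\operatorname{ord}(F\circ\psi)=\deg\psi\cdot\operatorname{ord}F$.
- **(T3) Radó** [20, Ch. 12]. A continuous function on a disc that is holomorphic outside its zero set is holomorphic.
- **(T4) Compactness** [21, Thm. 4.1.9]. A sequence of subharmonic functions on $\mathbb C$, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function.

A variable with a Gaussian component has distribution function $F(x)=\mathbb E\,\Phi((x-U)/\sigma)$. For real $a,b$,

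$$
|\Phi(a+ib)-\Phi(a)|\le |b|e^{(b^2-a^2)/2}.
$$

Hence $F$ is entire, has order at most 2, and is bounded on every horizontal strip. It tends to 0 and 1 at the two ends of every horizontal line. Also $F'>0$ on $\mathbb R$, and $\operatorname{ord}F\ge1$ by (T1).

### A.2 Proof of Proposition 4.3

For compact intervals $I_1,I_2$ of positive length, let $\mathcal D(u)$ be the average of $u$ over $I_2$ minus its average over $I_1$.

**Lemma A.1.** Let $H_n\not\equiv0$ be entire, with $\log|H_n(z)|\le C(1+|z|^2)$ and $H_n\to0$ locally uniformly. Then $\mathcal D(\log(-\log|H_n|))\to0$.

*Proof.* Put $L_n=-\log\max_{|z|\le1}|H_n|$, so that $L_n\to\infty$. The subharmonic function $u_n=L_n^{-1}\log|H_n|$ has maximum $-1$ on the closed unit disc. By (T4), every subsequence has a further subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. The limit is nonpositive on $\mathbb C$, so it is a constant $c$, and $c\le-1$.

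Along this subsequence, the Riesz measures of $u_n$ tend to zero on compact sets. On an open disc containing $I_1\cup I_2$, write $u_n$ as a harmonic function plus the logarithmic potential of its Riesz measure in that disc. The potentials are bounded above by $o(1)$. They tend to zero in $L^1$ of the disc and in $L^1(I_1\cup I_2)$. The harmonic parts therefore tend to $c$ locally uniformly.

It follows that $u_n\le c+o(1)$ on $I_1\cup I_2$ and that $u_n\to c$ in $L^1(I_1\cup I_2)$. So $\log(-u_n)\to\log(-c)$ in the same space. Since $\mathcal D$ vanishes on constants, including $\log L_n$, the lemma follows. ∎

Suppose that $(\xi,W)$ has the law of $(T_0+\sigma Z,R_0)$, as in Definition 2.1. For real $t$, put

$$
A_t(x)=\mathbb E[e^{it\eta}g_{\sigma_x^2}(x-U)],\qquad B_t(x)=\mathbb E[e^{itR_0}g_{\sigma^2}(x-T_0)].
$$

These functions are entire in $x$ and bounded by $e^{C(1+|x|^2)}$, with $C$ independent of $t$. Computing the conditional characteristic function of $W$ in two ways gives

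$$
B_t(x)=e^{itf(x)}A_{ts(x)}(x),\qquad x,t\in\mathbb R. \tag{6}
$$

The function $A_t$ contains the factor $e^{-\sigma_y^2t^2/2}$, so $A_t\to0$ locally uniformly as $t\to\infty$. By Eq. (6) and Vitali's theorem, $B_t\to0$ locally uniformly as well.

The exponential moment makes $A_t(x)$ real analytic in $(x,t)\in\mathbb R^2$, and $A_0>0$. Thus $\log|A_t(x)|$ is locally integrable on $\mathbb R^2$, and for each $x$ the zeros of $t\mapsto A_t(x)$ are isolated. In particular, $A_t\not\equiv0$ and $B_t\not\equiv0$ for all but countably many $t$.

**The function $s$ is constant.** Otherwise, choose intervals $I_1,I_2$ and numbers $c\in\mathbb R$, $\delta>0$ such that $\log s\le c$ on $I_1$ and $\log s\ge c+\delta$ on $I_2$. For large $r$, set

$$
\Lambda_A(x,r)=\log(-\log|A_{e^r}(x)|),
$$

and define $\Lambda_B$ in the same way. The Gaussian factor gives $r_0>0$ such that $\Lambda_A(x,r)\ge r$ for all real $x$ and all $r\ge r_0$. By Eq. (6), $\Lambda_B(x,r)=\Lambda_A(x,r+\log s(x))$. Fix $r_1$ with $r_1+\log s\ge r_0$ on $I_1\cup I_2$. Then

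$$
\int_{r_1}^{R}\big[\Lambda_B(x,r)-\Lambda_A(x,r+c)\big]dr
=\int_{R+c}^{R+\log s(x)}\Lambda_A(x,r)\,dr-\int_{r_1+c}^{r_1+\log s(x)}\Lambda_A(x,r)\,dr .
$$

Apply $\mathcal D$ in the variable $x$. By Fubini's theorem and Lemma A.1, the left side gives $o(R)$ as $R\to\infty$. The last integral gives a finite constant. The first integral on the right is at least $\delta(R+c)$ on $I_2$ and at most 0 on $I_1$. This is a contradiction.

**The function $f$ is affine.** Rescale $W$ so that $s=1$. Equation (6) shows that $f$ is real analytic and that

$$
itf'=B_t'/B_t-A_t'/A_t
$$

for all but countably many $t$. So $f'$ extends meromorphically to $\mathbb C$, with at most simple poles. Each residue times $it$ is an integer for all these $t$, so every residue is zero. Hence $f$ is entire.

The Nevanlinna characteristic of $e^{itf}=B_t/A_t$ at radius $r$ is at most $2Cr^2+O_t(1)$. Therefore $f$ is a polynomial of degree at most 2. If its quadratic coefficient is $\alpha\ne0$, that characteristic is asymptotic to $|t\alpha|r^2/\pi$. This violates the bound for large $t$. ∎

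### A.3 Proof of Proposition 4.5

Let $H$ be the distribution function of $\varphi(\xi)$. It has the properties listed in A.1, and $F=H\circ\varphi$ on $\mathbb R$. Thus $\varphi$ is real analytic.

Let $\lambda_n(y)$ be the cumulants of $W$ given $\varphi(\xi)=y$. They are meromorphic by Eqs. (2) and (3). On $\mathbb R$,

$$
\lambda_1\circ\varphi=f+s\kappa_1,\qquad \lambda_n\circ\varphi=s^n\kappa_n\quad(n\ge2). \tag{7}
$$

Define $\tilde J_{mn}$ from the $\lambda_n$ as in Definition 4.1. Then $\tilde J_{mn}\circ\varphi=J_{mn}$.

The graph of $\varphi$ is a connected set of smooth points of the analytic curve

$$
\{(x,y)\in\mathbb C^2:F(x)=H(y)\}.
$$

Let $\Gamma$ be the irreducible component containing this graph, and let $\hat\Gamma$ be its normalization. Then $\hat\Gamma$ is a connected Riemann surface on which $x$ and $y$ are nonconstant holomorphic functions. By the identity theorem, $J_{mn}(x)=\tilde J_{mn}(y)$ on $\hat\Gamma$.

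**The coordinate $y$ is injective on $\hat\Gamma$.** Suppose that two distinct points have the same value of $y$. Since $y$ is an open map, we may move both points off the discrete set where $F'(x)H'(y)=0$. They then correspond to distinct smooth points $(x_1,y_0)$ and $(x_2,y_0)$ of the curve.

Near these points, $\Gamma$ is the graph of biholomorphic maps $x=\psi_1(y)$ and $x=\psi_2(y)$. The map $\psi_2\circ\psi_1^{-1}$ preserves $F$ and every $J_{mn}$, and it sends $x_1$ to $x_2\ne x_1$. This contradicts rigidity.

Consequently, $\Gamma$ is the graph $x=\psi(y)$ of a holomorphic function on a domain $\Omega\supset\mathbb R$. We have $\psi=\varphi^{-1}$ on $\mathbb R$ and $F\circ\psi=H$ on $\Omega$.

**The domain $\Omega$ is all of $\mathbb C$.** Since $\Gamma$ is closed in $\mathbb C^2$, we have $|\psi|\to\infty$ at every finite boundary point of $\Omega$. Near such a point, extend $1/\psi$ by zero outside $\Omega$. The extension is holomorphic by (T3), so the boundary point is an isolated pole of $\psi$. Near a pole, $\psi$ takes all sufficiently large values while $F\circ\psi=H$ stays bounded. This would make $F$ bounded, which is impossible. So $\Omega$ has no finite boundary point.

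By (T2), $\psi$ is a polynomial, and its degree is $\operatorname{ord}H/\operatorname{ord}F\le2$. Since $\psi$ is increasing on $\mathbb R$, its degree is 1. ∎

### A.4 Proof of Proposition 4.6

**Lemma A.2.** Let $F$ be as in A.1. Let $\tau$ be holomorphic on a disc, with $F\circ\tau=F$. If $(\tau')^2$ extends meromorphically to $\mathbb C$, then $\tau$ is the identity.

*Proof.* First suppose that $\tau(x)=\alpha x+c$.

If $\alpha=1$ and $c\ne0$, then $F$ is periodic. A real period contradicts monotonicity, and a nonreal period makes $F$ bounded.

If $\alpha\ne1$, expand $F$ at the fixed point $x_0$ of $\tau$. The expansion shows that $\alpha$ is a root of unity of some order $k\ge2$, and that $F(x)=K((x-x_0)^k)$ with $K$ entire of order at most $2/k$. For even $k$, this contradicts the different limits of $F$ at the ends of $x_0+\mathbb R$. For odd $k$, the function $K$ is bounded on $\mathbb R$, which contradicts (T1). So the identity is the only affine map preserving $F$.

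In general, $\tau$ is a primitive of a square root of a nonzero meromorphic function. It therefore continues along every path avoiding the zeros and poles of that function, and the relation $F\circ\tau=F$ persists. Two branches over the same disc satisfy $\tau_2=\pm\tau_1+c$. The affine map $x\mapsto\pm x+c$ then preserves $F$, so the branches agree.

Thus $\tau$ is single-valued, and it is meromorphic on $\mathbb C$ because $(\tau')^2$ is. As in A.3, the relation $F\circ\tau=F$ excludes poles. By (T2), $\tau$ is a polynomial of degree 1, and so it is the identity. ∎

Write $v=\sigma_x^2$, and let $k_n(x,v)$ be the cumulants of $V$ given $\xi=x$. Then $\kappa_2=k_2+\sigma_y^2$, and $\kappa_n=k_n$ for $n\ge3$. A *strict symmetry* at $v$ is a holomorphic $\tau$ on a disc, other than the identity, such that

$$
F\circ\tau=F,\qquad k_n\circ\tau=\varepsilon^nk_n\quad(n\ge2) \tag{8}
$$

for a fixed sign $\varepsilon\in\{1,-1\}$.

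**Lemma A.3.** There are only countably many $v>0$ at which the confounding is not removable and a strict symmetry exists.

*Proof.* Suppose that there are uncountably many.

**Step 1: a family of symmetries.** The functions $F(x,v)$, $p=F_x$ and $\mathbb E[V^ng_v(x-U)]$ are holomorphic on $\mathbb C\times\{\operatorname{Re}v>0\}$. Each solves the heat equation $2u_v=u_{xx}$, where subscripts $x,v$ denote derivatives. Let $\mathcal M$ be the field of quotients of holomorphic functions on this domain. For all but countably many $v$, a nonzero element of $\mathcal M$ restricts to a nonzero meromorphic function of $x\in\mathbb C$.

By the implicit function theorem, the set

$$
\{(x_1,x_2,v):x_1\ne x_2,\quad p(x_1,v)p(x_2,v)\ne0,\quad F(x_1,v)=F(x_2,v)\}
$$

is covered by countably many relatively open graphs $x_2=\tau(x_1,v)$ over bidiscs. Near a generic point, every strict symmetry is a slice of one of these graphs. So one graph, over $D\times D'$, and one sign $\varepsilon$ satisfy Eq. (8) for uncountably many real $v\in D'$. By the identity theorem, they satisfy it on all of $D\times D'$.

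Put $\theta=\tau_x^{-2}$. We will prove the following claim, which contradicts Lemma A.2:

> $(\ast)$ For all but countably many real $v\in D'$, the function $\theta(\cdot,v)$ extends meromorphically to $\mathbb C$.

We may assume $\theta\not\equiv1$, since otherwise $(\ast)$ is immediate.

**Step 2: a differential equation in $x$.** Consider the formal power series

$$
a(x,v;z)=\exp\sum_{n\ge1}k_n(x,v)\frac{z^n}{n!}\in\mathcal M[[z]].
$$

The coefficients of $pa$ solve the heat equation, so

$$
2pa_v-p_xa_x=(pa_x)_x. \tag{9}
$$

Let $b(x,v;z)=a(\tau(x,v),v;\varepsilon z)$. Differentiating $F(\tau,v)=F(x,v)$ in $x$ and in $v$ gives

$$
p(\tau,v)\tau_x=p,\qquad 2p(\tau,v)\tau_v+p_x(\tau,v)=p_x.
$$

With these identities, the chain rule turns Eq. (9) at the point $(\tau,v)$ into

$$
2pb_v-p_xb_x=(\theta pb_x)_x. \tag{10}
$$

By Eq. (8), $b=e^{zw}a$, where $w=\varepsilon k_1(\tau,v)-k_1$. Substitute this into Eq. (10) and subtract Eq. (9). With

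$$
\Delta=(\theta-1)p,\qquad \rho=(\theta pw_x)_x+p_xw_x-2pw_v,
$$

we obtain

$$
(\Delta a_x)_x+2z\theta pw_xa_x+z\rho a+z^2\theta pw_x^2a=0. \tag{11}
$$

We record one consequence:

$$
w_x\equiv0\ \text{ and }\ \rho\equiv0\quad\Longrightarrow\quad(\ast). \tag{12}
$$

Indeed, in that case $\Delta a_x$ does not depend on $x$. Some coefficient $m\in\mathcal M$ of $a_x$ is nonzero, since otherwise $V$ would be independent of $\xi$ for every $v$. So $\Delta$ is a function of $v$ divided by $m$, which gives $(\ast)$. Here and below, the exponential moment ensures that the conditional cumulants determine the conditional law.

**Step 3: the series $a_x,\ za_x,\ za,\ z^2a$ are linearly independent over $\mathcal M$.** Divide Eq. (11) by $\Delta$ to get

$$
a_{xx}+c_1a_x+c_2za_x+c_3za+c_4z^2a=0,
$$

where

$$
c_1=\frac{\Delta_x}{\Delta},\qquad c_2=\frac{2\theta w_x}{\theta-1},\qquad c_3=\frac\rho\Delta,\qquad c_4=\frac{\theta w_x^2}{\theta-1}.
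$$

Some $4\times4$ minor of the coefficients of the four series is nonzero. By Cramer's rule, each $c_i$ is the restriction of an element of $\mathcal M$. There are three possibilities.

- If $w_x\not\equiv0$, then $\theta/(\theta-1)=c_2^2/(4c_4)$.
- If $w_x\equiv0$ and $w_v\not\equiv0$, then $\theta-1=-2w_v/c_3$, and $w_v$ depends only on $v$.
- If $w_x\equiv w_v\equiv0$, then Eq. (12) applies.

Each possibility gives $(\ast)$.

**Step 4: the four series are linearly dependent over $\mathcal M$.** Now $P=a_x/a$ is rational in $z$ over $\mathcal M$, with numerator of degree at most 2 and denominator of degree at most 1. Put $Q=P+p_x/p=(pa)_x/(pa)$. The heat equation for $pa$ gives

$$
2Q_v=(Q_x+Q^2)_x. \tag{13}
$$

Suppose first that $P$ is a polynomial in $z$. Then $\partial_xk_n=0$ for $n\ge3$. The coefficient of $z^4$ in Eq. (13) shows that $k_2$ is affine in $x$. Since $k_2\ge0$ for real $x$ and $v>0$, it is constant in $x$. The coefficient of $z^2$ then shows that $k_1$ is affine in $x$. So the confounding is removable at every $v$, contrary to our assumption.

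We may therefore write

$$
Q=\mu z+\nu+\frac{\beta}{z-\zeta},\qquad \mu,\nu,\beta,\zeta\in\mathcal M,\quad \beta\ne0,\ \zeta\ne0.
$$

Expanding Eq. (13) at $z=\infty$ gives

$$
\mu_x=0,\qquad \mu_v=\mu\nu_x,\qquad 2\nu_v=\nu_{xx}+2\nu\nu_x+2\mu\beta_x. \tag{14}
$$

The relation $b=e^{zw}a$ gives $\tau_xP(\tau,v;\varepsilon z)=P+zw_x$. Comparing poles and leading terms, we get

$$
\zeta(\tau,v)=\varepsilon\zeta,\qquad w_x=\mu(\varepsilon\tau_x-1). \tag{15}
$$

Dividing Eq. (11) by $a$ gives

$$
\Delta(P_x+P^2)+(\Delta_x+2z\theta pw_x)P+z\rho+z^2\theta pw_x^2=0. \tag{16}
$$

The double pole of Eq. (16) at $z=\zeta$ has coefficient $\Delta\beta(\zeta_x+\beta)$. Hence $\zeta_x=-\beta\ne0$.

If $\mu=0$, then $w_x\equiv0$ by Eq. (15). Also $P$ is bounded as $z\to\infty$, so Eq. (16) forces $\rho\equiv0$. Then Eq. (12) gives $(\ast)$.

If $\mu\ne0$, Eq. (14) shows that $\nu$ is affine in $x$ and that $\beta$ is a polynomial of degree at most 2 in $x$. So, for all but countably many real $v$, the function $\zeta(\cdot,v)$ is a polynomial of degree 1, 2 or 3. Setting $z=0$ in $Q$ gives

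$$
p_x/p=\nu+\zeta_x/\zeta.
$$

Thus $\zeta(\cdot,v)$ has the same zeros as $p(\cdot,v)$, with multiplicity. Since $p>0$ on $\mathbb R$, these zeros form nonreal conjugate pairs. The degree is therefore 2, and $\zeta(\cdot,v)$ is proportional to $(x-c)^2+e$ for some constants $c,e$. By Eq. (15),

$$
(\tau-c)^2+e=\varepsilon\big((x-c)^2+e\big).
$$

Differentiating gives $(\tau-c)\tau_x=\varepsilon(x-c)$. So $\theta=(\tau-c)^2/(x-c)^2$, which is rational in $x$ by the last display. This proves $(\ast)$ in the final case. ∎

We can now prove Proposition 4.6. Fix $v$ outside the countable set of Lemma A.3, and suppose that the confounding is not removable at $v$. This property does not depend on $\sigma_y$.

Some $k_n$ with $n\ge3$ is not identically zero. Otherwise $\eta=\kappa_1(\xi)+\sqrt{\kappa_2(\xi)}\,N$, with $N$ standard normal and independent of $\xi$. Since $\xi$ has private noise relative to $\eta$, Proposition 4.3 applied to $(\xi,N)$ would make $\kappa_2$ constant and $\kappa_1$ affine. The confounding would then be removable.

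Suppose that a symmetry exists for uncountably many values of $u=\sigma_y^2$. As in Step 1, one local branch $\tau$ of $F\circ\tau=F$, other than the identity, is a symmetry for infinitely many $u$. Choose $n\ge3$ with $k_n\not\equiv0$. Invariance of $J_{nn}$ gives

$$
(k_n\circ\tau)^2(k_2+u)^n=k_n^2\,(k_2\circ\tau+u)^n,
$$

which must hold as a polynomial identity in $u$. Its two leading coefficients give $k_2\circ\tau=k_2$.

Invariance of $J_{mn}$ now says that $\tau$ preserves $\kappa_m\kappa_n$ whenever $m,n\ge2$ and $m+n$ is even. Taking $m=2$ shows that $\tau$ preserves every even cumulant. Taking $m,n$ odd shows that it multiplies all odd cumulants of order at least 3 by one common sign. So $\tau$ is a strict symmetry, which contradicts the choice of $v$. ∎

### A.5 Proofs of Theorems 4.4 and 4.7 and Corollary 4.8

The implication (d)⇒(a) is immediate, and (a)⇒(b) was shown in Section 2.2.

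**(c)⇒(d).** Suppose that $f$ is affine and $s$ is constant. Then $(\xi,W)$ is an affine image of $(U,V)$ plus an independent nondegenerate Gaussian vector. Splitting off a small isotropic Gaussian gives a model with no edge.

In the other linearizable case, apply the same argument to the independent pair $(\xi,N)$ if $\tilde f$ is constant. If $\tilde f$ is strictly monotone, apply it to $(\pm\tilde f(\xi),N)$, with the sign that makes $\pm\tilde f$ increasing. This map is onto $\mathbb R$, because $\tilde f(\xi)$ has a Gaussian component.

**(b)⇒(c) for removable confounding.** The variables $\varphi(\xi)$ and $N=(V-\mu\xi)+\sigma_yZ_y$ are independent, and each has a Gaussian component. The variable $V-\mu\xi$ is an independent summand of $V$, so it has an exponential moment. Apply Proposition 4.3 to $(\varphi(\xi),N)$, with the functions $\tilde f\circ\varphi^{-1}$ and $s\circ\varphi^{-1}$. It shows that $s$ is constant and that $\tilde f$ is an affine function of $\varphi$. So the model is linearizable. This proves Theorem 4.4.

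**(b)⇒(c) otherwise.** Outside $\mathcal E$, the pair $(\xi,\eta)$ is rigid. By Proposition 4.5, $\varphi$ is affine, so $\xi$ itself has private noise relative to $W$. By Proposition 4.3, $s$ is constant and $f$ is affine. This proves Theorem 4.7.

Finally, Eq. (7) and the analyticity of $\varphi$ were derived without rigidity. Since $\kappa_2>0$ on $\mathbb R$, they show that Eq. (2) forces $s$ and $f$ to be real analytic. This proves Corollary 4.8. ∎

### A.6 Proof of Theorem 4.9

**The exceptional set.** Fix distinct $j,l$, a set $S$ containing neither, and a rational vector $\mathbf n$. Consider the noise vectors $\boldsymbol\sigma$ for which $(N_j,N_l)$, given $N_S=\mathbf n$, is not rigid and has confounding that is not removable. We first check that this set is Borel.

The weight (5) is continuous and locally uniformly bounded in $\boldsymbol\sigma$. So $F$, and the entire numerators and denominators of the $J_{mn}$, depend continuously on $\boldsymbol\sigma$, locally uniformly in $x$.

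Fix an integer $M$ and a disc with rational centre $x_0$ and rational radius. Consider the condition that a symmetry exists on this disc with $|\tau|\le M$ and $|\tau(x_0)-x_0|\ge1/M$. After clearing denominators, Montel's theorem shows that this condition is closed in $\boldsymbol\sigma$. Removability with $|\mu|\le M$ is also closed, since independence is preserved under weak limits. Taking countable unions proves the Borel property. The case $S=\emptyset$ covers the set $\mathcal E$.

By Proposition 4.6 and Fubini's theorem, the set is Lebesgue null. Exclude the union of these sets over all $j,l,S,\mathbf n$.

**The causal order.** We reduce to two variables by conditioning, as is done for unconfounded models in [16]. Let a second model, with graph $G'$, produce the same law. Let $j$ be last in some topological order of $G'$. As in Section 2.2, there is an increasing bijection $\varphi$ such that $\varphi(\xi_j)$ has private noise relative to all the other observed variables.

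Suppose that $j$ has a child in $G$. Let $l$ be its earliest child in a topological order of $G$. Then $j\to l$ is covering; let $S$ be as in Section 4.4.

Given $N_S=\mathbf n$, for almost every $\mathbf n$, the variable $\varphi(\xi_j)$ has private noise relative to $\xi_l$, with a variance that does not depend on $\mathbf n$. The laws with private noise of a fixed variance form a weakly closed set, because tightness of the convolutions implies tightness of the remaining factors. The conditional law is weakly continuous in $\mathbf n$, and $N_S$ has full support. So Eq. (2) holds in the conditional model for every $\mathbf n$.

Each conditional model satisfies Assumption 1, since the weight (5) is bounded. By Theorem 4.7, it is linearizable for every rational $\mathbf n$. This contradicts the nonlinearity of $j\to l$.

Hence $j$ is a sink in both graphs. Delete it and repeat the argument. The remaining covering edges and their sets $S$ are unchanged. By induction, every topological order of $G'$ is a topological order of $G$. A partial order is the intersection of its linear extensions, so every ancestor relation of $G$ holds in $G'$. ∎

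### A.7 Proof of Corollary 4.10

The parameters defining $\mathcal F_M$ form a compact set, by the theorems of Prokhorov and Arzelà–Ascoli. The law of $(\xi,W)$ is weakly continuous in these parameters and has continuous margins. So $\mathcal F_M$ and $\mathcal B_M$ are compact in the uniform norm. Both increase with $M$.

Let the true copula $C$ lie in $\mathcal F_{M_0}$. A backward model with copula $C$ could be given the margins of $X$ and $Y$ by changing its outer functions. By identifiability, $\delta=\operatorname{dist}(C,\mathcal B_{M_0})>0$.

Kiefer's inequality [22], applied to the joint and marginal empirical distribution functions, gives $\|C_n-C\|_\infty\le n^{-1/3}$ with probability at least $1-Ke^{-cn^{1/3}}$. Suppose that this event occurs, that $n\ge M_0$, and that $n^{-1/3}<\delta/2$. The algorithm then stops at some $M\le M_0$. At that value,

$$
d_b\ge\delta-n^{-1/3}>n^{-1/3}\ge d_f,
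$$

so the output is $X\to Y$. ∎
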